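# Unconditional risk and the cost of deterministic bandwidths in nonlinear cointegrating regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact asymptotic mean integrated squared error of the truncated local linear estimator in nonparametric cointegrating regression. The regressor is the partial sum of a short or long memory linear process whose innovations have finite variance and a polynomially decaying characteristic function. The errors have all moments and rapidly decaying dependence, and may be serially correlated and endogenous. Let $N$ be the order of the regressor's sojourn time near the origin. For a twice continuously differentiable regression function with nonzero curvature, the best deterministic bandwidth in a wide band of rates has risk of order $(\log N/N)^{4/5}$. A feasible bandwidth based on the observed sojourn time has risk of order $N^{-4/5}$, and no random bandwidth in the band does better. Both constants are obtained. We also find the exact minimax risk over Sobolev classes under exogenous iid Gaussian errors, and show that it remains an upper bound under endogeneity and serial correlation. The proofs rest on an exact lower tail law for the sojourn time and on an expansion of the loss that remains valid on paths that rarely visit the estimation region.

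*JEL Classification:* C14, C22.

*Key words and phrases:* Cointegration, endogeneity, local time, long memory, minimax risk, random bandwidth.

## 1 Introduction

In a kernel regression on a stochastic trend, the number of useful observations is random even in the limit. Suitably normalized, it converges to the local time $L$ of a Brownian or fractional Brownian motion. Self-normalization removes this randomness from the limit distribution of the estimator, and it does so when the regressor is endogenous or has long memory (Wang and Phillips, 2009a, 2009b, 2016). Uniform rates in probability are known in similar generality (Duffy, 2017). These results do not determine the risk of the estimator, since an expectation can be dominated by paths of vanishing probability.

Wang and Phillips (2020; hereafter WP) met this difficulty in their study of bandwidth choice. The asymptotic variance is proportional to $1/L$, and $\mathbb E L^{-1}=\infty$. They therefore set aside the usual mean squared error and conditioned on the whole regressor path. The resulting bandwidth is proportional to $A_n^{-1/5}$, where $A_n$ is the sojourn time near the origin. Conditioning requires strict exogeneity, and their Remark 3 asks for a criterion that keeps its meaning without it. It also leaves open how much is lost on average by using a deterministic bandwidth.

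Other work on this subject also uses random benchmarks. Guerre (2004) and Delattre and Gaïffas (2011) obtain random rates for recurrent Markov regressors and for martingale difference errors. Bandi, Corradi and Wilhelm (2016) show that cross-validation is optimal for the realized average squared error of recurrent Markov chains. Sharp unconditional bounds are available for white noise with a random variance, a model to which certain null recurrent diffusions are asymptotically equivalent (Delattre and Hoffmann, 2001, 2002). None of these settings includes an endogenous regressor with long memory.

This paper shows that the ordinary mean integrated squared error is a workable criterion, with or without exogeneity. It selects the weighted bandwidth of WP, and it shows that the randomness of that bandwidth is needed for the optimal *rate*. Let $N$ be the order of $A_n$. We prove that $P(A_n\le a)\sim\kappa a/N$ whenever $\log n\ll a\ll N$. With a deterministic bandwidth the variance is proportional to $1/A_n$, so each dyadic range of values of $A_n$ contributes equally to the risk and a logarithm appears. With a bandwidth proportional to $A_n^{-1/5}$ the loss is proportional to $A_n^{-4/5}$, and $\mathbb EL^{-4/5}$ is finite.

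To justify this calculation we must control the estimator on events whose probability is a negative power of $n$. The main technical contribution is a set of inequalities for linear and quadratic sample covariances that are scaled by the realized sojourn time. They require neither a Markov regressor nor martingale difference errors.

The model is
$$y_t=m(x_t)+\sigma(x_t)u_t,\qquad t=1,\dots,n. \tag{1.1}$$
For a kernel $K$, put $K_j(x)=x^jK(x)$ and $V_j(x)=\sum_{t=1}^nK_j[(x_t-x)/h]$. The estimator $\widehat m_h(x)$ is the local linear fit
$$\frac{\sum_{t=1}^n\{V_2(x)K[(x_t-x)/h]-V_1(x)K_1[(x_t-x)/h]\}\,y_t}{V_0(x)V_2(x)-V_1(x)^2},$$
truncated to a fixed interval $[-\bar m,\bar m]$ and set to zero if the denominator vanishes. Some such safeguard is needed for a finite risk even with iid data (Seifert and Gasser, 1996).

Section 2 states and discusses the theorems. Section 3 records what remains open, and Section 4 contains the proofs.

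## 2 Main results

For a weight function $W$, the loss is
$$\mathrm{ISE}(h)=\int[\widehat m_h(x)-m(x)]^2W(x)\,dx.$$
The risk of a bandwidth $h$, random or not, is $\mathbb E\,\mathrm{ISE}(h)$.

Let $\eta_j$, $j\in\mathbb Z$, be iid with mean zero, unit variance and $|\mathbb Ee^{it\eta_0}|\le C|t|^{-\delta}$ for some $\delta>0$. Let $\xi_j=\sum_{k\ge0}\phi_k\eta_{j-k}$, where either

**LM.** $\phi_k\sim k^{-\mu}$ with $1/2<\mu<1$, and $d=3/2-\mu$; or

**SM.** $\sum|\phi_k|<\infty$, $\sum\phi_k\ne0$, and $d=1/2$.

Let $(e_j)$ be an iid sequence independent of $(\eta_j)$, and write $\zeta_j=(\eta_j,e_j)$. We use the following assumptions.

**A1.** $x_t=\sum_{j=1}^t\xi_j$.

**A2.** $u_t=\Psi(\zeta_{t+j},\,j\in\mathbb Z)$ for a measurable $\Psi$. It has mean zero, unit variance and finite moments of all orders. For every $D>0$,
$$\|u_0-\mathbb E(u_0\mid\zeta_{-q},\dots,\zeta_q)\|_2=O(q^{-D}).$$

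**A3.** $K$ is nonnegative, Lipschitz and supported in $[-1,1]$, with $\int K=1$ and $\int K_1=0$. Put $\tau=\int K_2$.

**A4.** $m$ is twice continuously differentiable and $\sigma$ is continuous. $W$ is bounded, nonnegative and zero outside a compact interval $\Omega$, and $\sup_\Omega|m|<\bar m$. The constants
$$c_1=\frac{\tau^2}{4}\int (m'')^2W,\qquad c_2=\int K^2\int\sigma^2W$$
are positive.

A1 is the regressor assumption of WP. Under A2 the error may depend on past, current and future regressor innovations. Endogenous and predetermined regressors are thus covered, as are stationary ARMA errors whose shocks have all moments and are correlated with $\eta_t$.

Write
$$s_n^2=\operatorname{var}(x_n),\qquad N=n/s_n\asymp n^{1-d},\qquad A_n=\sum_{t=1}^nK(x_t).$$
Let $G$ be fractional Brownian motion with index $d$ and $\mathbb EG_1^2=1$. Let $L(z)$ be its local time at level $z$ over $[0,1]$, and put $L=L(0)$. Then $A_n/N\to_DL$. Define
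$$\kappa=2d\;\mathbb E\sup_{0\le t\le1}G_t.$$
The first theorem gives the lower tail of the sojourn time.

**THEOREM 2.1.** *Suppose A1 and A3 hold. Then, for all $a\ge0$ and $n\ge2$,*
$$P(A_n\le a)\le C(a+\log n)/N. \tag{2.1}$$
*If $a_n/\log n\to\infty$ and $a_n/N\to0$, then*
$$P(A_n\le a_n)\sim\kappa\,a_n/N. \tag{2.2}$$
*Moreover, $P(L\le y)\sim\kappa y$ as $y\downarrow0$.*

**Remark 1.** It follows that $\mathbb EL^{-\gamma}<\infty$ exactly when $\gamma<1$. Under SM, $L$ is distributed as the modulus of a standard normal variable and $\kappa=\sqrt{2/\pi}$. Mönch (2022) proved that the lower tail of $L$ is linear, with an unspecified constant. Theorem 2.1 identifies the constant. It also treats the discrete process almost down to $\log n$ visits, a range that weak convergence does not reach. Our proof adapts the relation between last visits and the range that Aurzada, Guillotin-Plantard and Pène (2018) use for first return times.

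The second theorem describes the realized loss.

**THEOREM 2.2.** *Suppose A1–A4 hold and fix $\epsilon>0$. Outside an event of probability $O(n^{-2})$, the following hold for all $0<h\le n^{-\epsilon}$ at once:*
$$\mathrm{ISE}(h)=[1+o(1)]\Big\{c_1h^4+\frac{c_2}{hA_n}\Big\}\quad\text{if } hA_n\ge n^\epsilon, \tag{2.3}$$
$$\mathrm{ISE}(h)\le C\big\{h^4+\min(1,1/(hA_n))\big\}. \tag{2.4}$$
*The $o(1)$ term is bounded by a nonrandom null sequence.*

**Remark 2.** The expression in braces in (2.3) is the conditional risk that WP obtain under exogeneity. Here it describes the loss itself, under A2, and $A_n$ may be as small as a small power of $n$. Its minimizer is their bandwidth $h_{opt}=[c_2/(4c_1A_n)]^{1/5}$. Its minimum is $c_*A_n^{-4/5}$, where
$$c_*=5\cdot4^{-4/5}c_1^{1/5}c_2^{4/5}.$$

For a feasible version of $h_{opt}$, take the pilot bandwidth $h_0=(1+A_n)^{-1/10}$ and put
$$\hat c_1=\frac1{9h_0^4}\int(\widehat m_{2h_0}-\widehat m_{h_0})^2W,\qquad 
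\hat c_2=\frac{\int K^2}{1+A_n}\sum_{t=1}^n[y_t-\widehat m_{h_0}(x_t)]^2W(x_t).$$
Let $\hat h=[\hat c_2/(4\hat c_1A_n)]^{1/5}$, with $\hat h=1$ if this is zero or undefined. The rule does not use $d$ or $N$.

Fix $0<\delta_0<4(1-d)/5$ and a sequence $1/\log n\le\bar h_n\to0$. The competing bandwidths lie in the band $\mathcal H_n=[n^{\delta_0}/N,\ \bar h_n]$. Our main result compares them.

**THEOREM 2.3.** *Suppose A1–A4 hold.*

*(i) Uniformly over nonrandom $h\in\mathcal H_n$,*
$$\mathbb E\,\mathrm{ISE}(h)\sim c_1h^4+\kappa c_2\frac{\log(Nh)}{Nh}. \tag{2.5}$$
*Hence the best nonrandom bandwidth in $\mathcal H_n$ has risk*
$$\inf_{h\in\mathcal H_n}\mathbb E\,\mathrm{ISE}(h)\sim c_*\Big(\frac{4\kappa}{5}\Big)^{4/5}\Big(\frac{\log N}{N}\Big)^{4/5}. \tag{2.6}$$

*(ii) For $0<r<5/4$, and in particular for $r=1$,*
$$\mathbb E\big[\mathrm{ISE}(\hat h)^r\big]\sim c_*^r\;\mathbb E(L^{-4r/5})\;N^{-4r/5}. \tag{2.7}$$
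*For every random $\tilde h$ with $P(\tilde h\in\mathcal H_n)\to1$, even one that depends on $m$ and the errors, $\mathbb E[\mathrm{ISE}(\tilde h)^r]$ is at least $1+o(1)$ times the right side of (2.7).*

*(iii) For $1<r<5/4$, nonrandom bandwidths lose a power of $N$:*
$$\inf_{h\in\mathcal H_n}\mathbb E\big[\mathrm{ISE}(h)^r\big]\ge N^{-4r/(4r+1)-o(1)}.$$

**Remark 3.** The logarithm is not caused by empty kernel windows. For small $\epsilon$, almost all of it comes from paths with $hA_n\ge n^\epsilon$, on which every window is well populated and the truncation is inactive. Changing the estimator on sparse windows cannot remove it. The comparison is asymptotic, however. Under SM, $\mathbb EL^{-4/5}\approx4.07$, so the leading terms in (2.6) and (2.7) should not be read as measuring the gain in moderate samples.

We finally compare with arbitrary estimators. Let $\beta\ge1$ be an integer, let $Q>0$, and put $\gamma=2\beta/(2\beta+1)$. Let $\mathcal M$ be the class of functions on $\mathbb R$ with $|m|\le\bar m$, $m^{(\beta-1)}$ locally absolutely continuous, and $\int_{\mathbb R}(m^{(\beta)})^2\le Q$. For a constant $\sigma>0$, define
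$$T_\beta=\frac1\pi\int_0^\infty\big[\mathbb E(1+wL)^{-2}\big]^{1/\gamma}dw,\qquad 
r_n=[(2\beta+1)Q]^{1-\gamma}\Big(\frac{\sigma^2T_\beta}{N}\Big)^{\gamma}.$$

**THEOREM 2.4.** *Suppose A1 and A2 hold and $\sigma(\cdot)\equiv\sigma$. Then $T_\beta<\infty$ and*
$$\inf_{\tilde m}\sup_{m\in\mathcal M}\mathbb E\int_0^1(\tilde m-m)^2\le[1+o(1)]\,r_n,$$
*where the infimum is over all estimators. If the $u_t$ are iid standard normal and independent of $(x_t)$, the left side is asymptotic to $r_n$.*

**Remark 4.** For $\beta=2$ and exogenous Gaussian errors, the minimax rate is $N^{-4/5}$. No local linear estimator with a deterministic bandwidth in $\mathcal H_n$ attains it.

If $L$ is replaced by one, then $T_\beta=\beta/[\pi(\beta+1)]$ and $r_n$ is the bound of Pinsker (1980). By Minkowski's inequality, $r_n$ is strictly smaller than Pinsker's bound averaged over $L$. That a random noise level allows such an improvement was found in white noise by Delattre and Hoffmann (2001), and we claim no novelty for that phenomenon. What is new is that the bound is attained in (1.1), with long memory and endogeneity. The estimator in the proof uses $\beta$, $Q$, $\bar m$, $\sigma$, $d$ and $N$.

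## 3 Conclusion

Under A1–A4, bandwidth selection in cointegrating regression can be based on the same unconditional criterion as in stationary regression. The optimal rule is feasible and keeps its form under endogeneity and serial correlation. Within the band $\mathcal H_n$, a bandwidth must be random to achieve the optimal rate.

Three questions remain. Our exact results concern integrated loss, and the pointwise analogue would need a central limit theorem conditional on an unusually short sojourn. The estimator of Theorem 2.4 does not adapt to unknown smoothness. Lastly, the lower bound in that theorem is proved for exogenous iid Gaussian errors. When part of $u_t$ can be predicted from other observations, a smaller constant may be attainable.

## 4 Proofs

Write $A=A_n$, $A_n(z)=\sum_{t\le n}K(x_t-z)$ and $\ell=\log n$. Let $\mathcal F_t=\sigma(\zeta_j,j\le t)$ and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. We may assume $\delta\le1/2$. Since A2 is two-sided, we may also shift the index of $\zeta$ so that $\phi_0\neq0$.

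A *dyadic* number is one of $1,2,4,\dots$. The interval $I=[-R_0,R_0]$ is fixed, with $R_0\ge2$ large enough for $I$ to contain all kernel windows used below. A bound holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability $O(n^{-D})$, uniformly in its nonrandom parameters. Constants in the bound may depend on $D$. Polynomially many such bounds hold together w.o.p.

We use the known facts that $s_n/n^d$ has a positive limit and that
$$s_n^{-1}x_{\lfloor nt\rfloor}\Rightarrow G_t\ \text{ in } D[0,1],\qquad A_n(s_nz)/N\to_DL(z)\ \text{ for each } z. \tag{4.1}$$
See Wang (2015, Chapter 2) and Duffy (2017, Proposition 2.1). The local time is continuous in $z$, and $L>0$ almost surely. We also have $\|\max_{t\le n}|x_t|\|_2\le Cs_n$. Under SM this follows from the inequalities of Minkowski and Doob. Under LM, dyadic chaining bounds the norm by $C\sum_{j\ge0}2^{j/2}(n2^{-j})^d$.

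**LEMMA 4.1.** *Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\mathcal G_t)$, with $|Y_t|\le b$. Put $\bar Y_t=\mathbb E(Y_t\mid\mathcal G_{t-k})$ for some $k\ge1$. Then w.o.p.*
$$\Big|\sum(Y_t-\bar Y_t)\Big|\le C\Big\{\Big(k\ell\sum Y_t^2\Big)^{1/2}+kb\ell\Big\}. \tag{4.2}$$
*If the $Y_t$ are nonnegative, then w.o.p.*
$$\Big|\Big(\sum Y_t\Big)^{1/2}-\Big(\sum\bar Y_t\Big)^{1/2}\Big|\le C(kb\ell)^{1/2}. \tag{4.3}$$

*Proof.* First take $k=b=1$ and put $V=\sum\mathbb E(Y_t^2\mid\mathcal G_{t-1})$. By the inequality of Freedman (1975),
$$P\Big(\Big|\sum(Y_t-\bar Y_t)\Big|\ge x,\ V\le v\Big)\le2\exp\{-x^2/(2v+4x)\}.$$
Using this for each dyadic $v\le2n$ gives $|\sum(Y_t-\bar Y_t)|\le C\{(\ell V)^{1/2}+\ell\}$ w.o.p. For nonnegative summands $V\le\sum\bar Y_t$, and (4.3) follows. Applied to $Y_t^2$, (4.3) gives $V\le2\sum Y_t^2+C\ell$, and hence (4.2).

For general $b$, rescale. For general $k$, split the sum into residue classes modulo $k$. Recombine them by the Cauchy–Schwarz inequality for (4.2), and by the triangle inequality in $\mathbb R^k$ for (4.3). □

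Put $\bar\phi_i=\phi_0+\dots+\phi_i$, so that $|\bar\phi_i|\asymp i^{d-1/2}$ for large $i$. For $t>k$,
$$x_t=z_{t,k}+\sum_{0\le i<k}\bar\phi_i\eta_{t-i},\qquad z_{t,k}=\mathbb E_{t-k}x_t.$$
The symbols $P'$ and $\mathbb E'$ refer to auxiliary variables, with the data held fixed.

**LEMMA 4.2.** *There is a dyadic $k_0$ with the following property. Let $k\ge k_0$, and let $J\subset\{0,\dots,k-1\}$ contain all integers in $[k/2,k)$. Then $\sum_{i\in J}\bar\phi_i\eta_i$ has a twice continuously differentiable density $p$, and*
$$|p^{(r)}(z)|\le Ck^{-(r+1)d}P'(\rho\ge|z|),\qquad r=0,1,2,$$
*for a random variable $\rho\ge k^d$ with $\mathbb E'\rho^2\le Ck^{2d}$.*

*Proof.* The assumptions on $\eta_0$ give $|\mathbb Ee^{it\eta_0}|\le(1+t^2)^{-c}$ for all $t$ and some $c>0$. Split the sum as $X_1+X_2$ according to the parity of $i$. For large $k$, the characteristic function of $X_j/k^d$ is bounded by $(1+c\lambda^2/k)^{-ck}\le C(1+\lambda^2)^{-2}$. So $X_j$ has a density $f_j$ with $\|f_j^{(r)}\|_\infty\le Ck^{-(r+1)d}$.

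Take $\rho=k^d+4|X_1|+4|X_2|$. The claim is immediate for $|z|\le k^d$. For $|z|>k^d$, let $\chi$ be a smooth cutoff that equals one on $[-|z|/4,|z|/4]$ and vanishes outside $[-|z|/2,|z|/2]$, with $|\chi^{(r)}|\le C|z|^{-r}$. Then
$$p^{(r)}=(\chi f_1)^{(r)}*f_2+[(1-\chi)f_1]*f_2^{(r)}.$$
At $z$, this is at most $Ck^{-(r+1)d}\{P'(|X_2|\ge|z|/2)+P'(|X_1|\ge|z|/4)\}$ in modulus. □

For a nonrandom set $T\subset\{1,\dots,n\}$, define
$$S(f)=\sum_{t\in T}f(x_t),\qquad S_k(f)=\sum_{t\in T,\,t>k}\mathbb E_{t-k}f(x_t).$$

**LEMMA 4.3.** *Let $f$ be a bounded probability density. Then w.o.p., for all dyadic $k\ge k_0$,*
$$|S(f)^{1/2}-S_k(f)^{1/2}|\le C\{\ell(\|f\|_\infty+k^{1-d})\}^{1/2}. \tag{4.4}$$
*In particular, for an interval $J$ of length $|J|$, w.o.p.*
$$\#\{t\in T:x_t\in J\}\le C\ell\,\{1+|J|(\#T)^{1-d}\}. \tag{4.5}$$

*Proof.* To pass from $S$ to $S_{k_0}$, drop the terms with $t\le k_0$ and use (4.3) with $b=\|f\|_\infty$. For dyadic $j\ge k_0$, the summands of $S_j$ are at most $Cj^{-d}$ by Lemma 4.2. Drop those with $t\le2j$, and use (4.3) with $\mathcal G_t=\mathcal F_{t-j}$ and lag $j$. This gives $|S_j^{1/2}-S_{2j}^{1/2}|\le C(\ell j^{1-d})^{1/2}$. Only $j<n$ matter, and summing over $j$ proves (4.4). For (4.5), take $f=1_J/|J|$ and $k\asymp\#T$, so that $S_k(f)\le Ck^{1-d}$. □

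The next lemma shows that a short sojourn near the origin forces short sojourns in larger intervals. Put
$$U(R)=\#\{t\le n:|x_t|\le R\},\qquad U_k(R)=\#\{k<t\le n:|z_{t,k}|\le R\},$$
and let $\omega(R)=RA+\ell R^{1/d}$. Since $d\ge1/2$, we have $\omega(cR)\le c^2\omega(R)$ for $c\ge1$.

**LEMMA 4.4.** *W.o.p., for all dyadic $k\ge k_0$ and all $R\ge k^d$,*
$$U_k(R)\le C\omega(R). \tag{4.6}$$
*For each $\theta>0$ and each measurable $f$ with $0\le f\le1_I$, w.o.p.*
$$\Big|\sum_{t=1}^nf(x_t)-A\int f\Big|\le\theta A\int f+C_\theta\ell. \tag{4.7}$$

*Proof.* Let $\Theta=1+\sup_{R\ge1}U(R)/\omega(R)$, which is finite. We bound $\Theta$ by a constant plus a small multiple of itself.

By Chebyshev's inequality, $P(|x_t-z_{t,k}|\le Ck^d\mid\mathcal F_{t-k})\ge1/2$. Hence $1\{|z_{t,k}|\le R\}\le2P(|x_t|\le CR\mid\mathcal F_{t-k})$ for $R\ge k^d$. Apply (4.3) for dyadic $k<n$ and dyadic $R\le2n$. By monotonicity in $R$, w.o.p.
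$$U_k(R)\le4U(CR)+C\ell R^{1/d}\le C\Theta\,\omega(R)\quad\text{for all } R\ge k^d, \tag{4.8}$$
the case $R>n$ being trivial.

Take $T=\{1,\dots,n\}$ and let $p_k$ be the density of $x_t-z_{t,k}$. Then $S_k(f)=\int f\,\Pi_k$, where $\Pi_k(y)=\sum_{k<t\le n}p_k(y-z_{t,k})$. For $|y|\le k^d$ and $r=1,2$, Lemma 4.2 and (4.8) give
$$|\Pi_k^{(r)}(y)|\le Ck^{-(r+1)d}\,\mathbb E'U_k(2\rho)\le C\Theta k^{-(r+1)d}\omega(k^d). \tag{4.9}$$

Let $M\ge k_0$ be a constant. For dyadic $R\le2n$, choose a dyadic $k$ with $MR\le k^d<2MR$. The densities $f_R=1_{[-R,R]}/(2R)$ and $K$ both have mean zero and support in $[-R,R]$. Taylor's formula and (4.9) therefore give
$$|S_k(f_R)-S_k(K)|\le R^2\sup_{|y|\le R}|\Pi_k''(y)|\le\frac{C\Theta\,\omega(R)}{MR}.$$
Applying (4.4) to both $f_R$ and $K$, we get
$$U(R)=2R\,S(f_R)\le8RA+\frac{C\Theta}M\omega(R)+C\ell Rk^{1-d}\le C\Big(\frac\Theta M+M\Big)\omega(R).$$
This extends to all $R\ge1$ with a larger $C$, and $C$ does not depend on $M$. Taking $M\ge2C$ shows that $\Theta$ is bounded by a constant w.o.p. This proves (4.6).

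Finally, let $f$ be a bounded probability density on $I$, and let $k^d\ge R_0$. Then (4.9) with $r=1$ gives $|S_k(f)-S_k(K)|\le C(Ak^{-d}+\ell)$. Fix $k$ large and use (4.4). The result is $|S(f)-A|\le\theta A+C_\theta\ell(1+\|f\|_\infty)$, which is (4.7) after rescaling. □

The next lemma handles endogeneity. Decomposition by successive conditioning is also used by Duffy (2017), whose bounds are scaled by $N$. Here Lemma 4.4 allows us to scale them by $A$.

**LEMMA 4.5.** *Let $q$ and $k$ be dyadic, with $\max(\ell,k_0)\le q\le n$ and $k\ge4q$. Let $v_t$ be a function of $\zeta_{t-q},\dots,\zeta_{t+q}$ with $|v_t|\le q$. Let $g_t$ be an $\mathcal F_{t-k}$-measurable random function with $|g_t|\le\bar g$, where $\bar g\le1_I$ is nonrandom, and put $\lambda=\int\bar g$. If $(\mathbb Ev_t)\int g_t=0$ for every $t$, then w.o.p.*
$$\Big|\sum_{t=1}^nv_tg_t(x_t)\Big|\le Cq^5\{(\lambda A)^{1/2}+1+\lambda Ak^{-d}\}. \tag{4.10}$$
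*If the $g_t$ are nonrandom, the last term may be omitted.*

*Proof.* For dyadic $j\in[4q,k]$ and $t>j$, put $Y_{t,j}=\mathbb E_{t-j}[v_tg_t(x_t)]$, and let $T_j=\sum_{j<t\le n}Y_{t,j}$. Let $X=\sum_{i=0}^q\bar\phi_i\eta_{t-i}$, and let $p$ be the density of $\sum_{q<i<j}\bar\phi_i\eta_{t-i}$. This last sum, the pair $(v_t,X)$ and $\mathcal F_{t-j}$ are independent. The centring condition gives
$$Y_{t,j}=\int g_t(y)\,\mathbb E\big[v_t\{p(y-z-X)-p(-z)\}\big]\Big|_{z=z_{t,j}}dy.$$
Let $\Delta$ have the law of $R_0+|X|$ and be independent of $\rho$. Then $\mathbb E'\Delta^2\le Cq^2$. By Lemma 4.2 with $r=0$ and $r=1$,
$$|Y_{t,j}|\le Cq\lambda j^{-2d}\,\mathbb E'\big[(\Delta\wedge j^d)1\{|z_{t,j}|\le\rho+\Delta\}\big].$$
We have $\omega(\rho+\Delta)\le4\omega(\rho)+4\omega(\Delta)$ and $(\Delta\wedge j^d)\,\omega(\Delta)\le(\Delta+\Delta^2)\,\omega(j^d)$. Hence
$$|Y_{t,j}|\le b_j:=Cq^2\lambda j^{-2d},\qquad\sum_t|Y_{t,j}|\le Cq^3\lambda(Aj^{-d}+\ell), \tag{4.11}$$
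where the second bound uses (4.6) and holds w.o.p.

Now apply (4.2) with $\mathcal G_t=\mathcal F_{t+q}$ and lag $5q$. By (4.7), $\sum\bar g(x_t)\le C(\lambda A+\ell)$. So the sum in (4.10) differs from $T_{4q}$ by at most $Cq^3\{(\lambda A)^{1/2}+1\}$.

Next let $2j\le k$. Drop the terms of $T_j$ with $t\le2j$, and apply (4.2) with $\mathcal G_t=\mathcal F_{t-j}$ and lag $j$. Since $jb_j\le Cq^2\lambda$, (4.11) gives
$$|T_j-T_{2j}|\le C\Big\{\Big(j\ell b_j\sum_t|Y_{t,j}|\Big)^{1/2}+jb_j\ell\Big\}\le Cq^{7/2}\{(\lambda A)^{1/2}+1\}.$$
At most $C\ell\le Cq$ of these differences are nonzero, and $T_k$ is bounded by (4.11). This proves (4.10). For nonrandom $g_t$, take $k\ge n^2$ and use $A\le Cn$. □

**LEMMA 4.6.** *Let $\epsilon>0$, and let $g$ be nonrandom with $|g|\le1_I$. W.o.p., each of*
$$\sum u_tg(x_t),\qquad\sum(u_t^2-1)g(x_t),\qquad\sum g(x_t)-A\int g$$
*is at most $n^\epsilon\{(A\|g\|_1)^{1/2}+1\}$ in modulus.*

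*Proof.* Let $v_t$ be $u_t$ or $u_t^2-1$. Define $v_t^{(q)}$ by truncating $\mathbb E(v_t\mid\zeta_{t-q},\dots,\zeta_{t+q})$ to $[-q/2,q/2]$ and subtracting the mean. By A2 and Hölder's inequality, $\|v_t-v_t^{(q)}\|_2=O(q^{-D})$ for every $D$. So, if $q$ grows like a positive power of $n$, then w.o.p.
$$\max_{t\le n}|v_t-v_t^{(q)}|\le n^{-10}. \tag{4.12}$$
Apply Lemma 4.5 with $q\asymp n^{\epsilon/6}$. For the third sum, use $v_t=1$ and a fixed multiple of $g-K\int g$. □

The kernel sums below are Hölder continuous in $(x,h)$ on $\Omega\times[n^{-2},1]$, with constants that are w.o.p. polynomial in $n$. A bound that holds w.o.p. at each $(x,h)$ therefore holds at all of them together, by passing to a polynomial grid. We use this without further comment.

**LEMMA 4.7.** *Let $\Gamma$ be Lipschitz with compact support, let $\sigma$ be continuous, and let $W$ be as in A4. Put $Z(x)=\sum_tv_tF(x,x_t)$, where either*

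*(a) $v_t=u_t$ and $F(x,y)=\sigma(y)\Gamma[(y-x)/h]$; or*

*(b) $v_t=1$ and $F(x,y)=\Gamma[(y-x)/h]-hK(y)\int\Gamma$.*

*For each $\epsilon>0$ the following holds w.o.p. If $A\ge n^\epsilon$, then uniformly in $n^{-2}\le h\le n^{-\epsilon}$,*
$$\int Z^2W=hA\Big\{\int\Gamma^2\int\sigma^2W+o(1)\Big\},$$
*with $\sigma$ replaced by one in case (b).*

*Proof.* We have $\int Z^2W=h\sum_{s,t}v_sv_tH(x_s,x_t)$, where
$$H(y,z)=h^{-1}\int F(x,y)F(x,z)W(x)\,dx.$$
This function satisfies
$$|H(y,z)|\le C1_I(y)1_I(z)\big(1\{|y-z|\le Ch\}+h\big).$$
Also $\int H(y,y)\,dy\to\int\Gamma^2\int\sigma^2W$ as $h\to0$. By Lemma 4.6, the terms with $s=t$ give the stated expression. It remains to show that the sum over $s<t$ is $o(A)$.

Choose dyadic $q\asymp n^{\epsilon\delta/50}$ and $k_*\asymp n^{\epsilon\delta/2}$. In case (a), (4.12) allows us to replace $v_t$ by $v_t^{(q)}$.

*Lags up to $2k_*$.* By Esseen's concentration inequality, $\phi_0\eta_t$ falls in any interval of length $Ch$ with probability at most $Ch^\delta$. So, for $t>j\ge1$,
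$$\mathbb E_{t-1}\big[1_I(x_{t-j})1\{|x_t-x_{t-j}|\le Ch\}\big]\le Ch^\delta1_I(x_{t-j}).$$
By (4.3) and (4.7), these lags contribute at most $Cq^2k_*(h^\delta A+\ell)=o(A)$.

*Longer lags.* For dyadic $k\in[k_*,n]$, put
$$Z_{t,k}(x)=\sum_{s\ge1:\ 2k<t-s\le4k}v_sF(x,x_s).$$
This is $\mathcal F_{t-k}$-measurable. Lemma 4.5 and (4.5) give two bounds for it, so that w.o.p., for all $t$ and $k$,
$$\sup_{x\in\Omega}|Z_{t,k}(x)|\le b(A,k):=Cq^5\min\{(hA)^{1/2}+1,\ hk^{1-d}+1\}. \tag{4.13}$$
For each dyadic $a\le2n\|K\|_\infty$, define
$$g_t(z)=1\Big\{\sup_\Omega|Z_{t,k}|\le b(a,k)\Big\}\;h^{-1}\int Z_{t,k}(x)F(x,z)W(x)\,dx.$$
Then $g_t$ is $\mathcal F_{t-k}$-measurable and $|g_t|\le Cb(a,k)1_I$. In case (b), $\int g_t=0$. Lemma 4.5 therefore applies after rescaling, for every $a$.

Take the value of $a$ with $a/2<A\le a$. By (4.13), all the indicators then equal one, so $\sum_tv_tg_t(x_t)$ is the contribution of the lags in $(2k,4k]$. Its modulus is at most
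$$Cq^5b(a,k)(A^{1/2}+Ak^{-d})\le Cq^{10}A\,(h^{1/2}+A^{-1/2}+hk^{1-2d}+k^{-d}).$$
Here the first bound in (4.13) multiplies $A^{1/2}$ and the second multiplies $Ak^{-d}$. Summing over $k$ gives at most $Cq^{11}n^{-\epsilon\delta/4}A=o(A)$. □

The last lemma is used to identify $\kappa$.

**LEMMA 4.8.** *Almost surely, $L(z)>0$ for Lebesgue almost every $z\in G([0,1])$.*

*Proof.* For $r\ge0$, let $L_{r,j}$ be the local time of $G$ over $[r+2^{-j},r+2^{1-j}]$. Put
$$E_j=2^{j(2-d)}\int L_{r,j}(z)^2dz,\qquad O_j=2^{jd}\sup_{0\le t\le2^{1-j}}|G_{r+t}-G_r|.$$
We show that every block of scales $J<j\le2J$ is very likely to contain a $j$ at which both are bounded.

Use the moving average representation of $G$, and condition on the driving noise up to time $r+2^{-j}$. For later times $s$ and $t$, the increment $G_t-G_s$ is conditionally Gaussian with variance at least $c|t-s|^{2d}$. Moreover, $\int L_{r,j}^2$ is the limit, as $y\downarrow0$, of $(2y)^{-1}\iint1\{|G_t-G_s|\le y\}\,ds\,dt$, taken over the same time interval. By Fatou's lemma, the conditional mean of $E_j$ is at most $C$. Conditioning successively gives, for large $M$,
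$$P\big(\#\{J<j\le2J:E_j>M\}\ge J/3\big)\le2^J(C/M)^{J/3}.$$

The sum $\sum_{J<j\le2J}O_j$ has mean $CJ$. It is the supremum of the centred Gaussian variables $\sum_j\pm2^{jd}(G_{r+t_j}-G_r)$, with $0\le t_j\le2^{1-j}$. For $s\le t$ we have $0\le\mathbb EG_sG_t\le Cst^{2d-1}$. So the terms with indices $i$ and $j$ have covariance at most $C2^{-|i-j|(1-d)}$ in modulus, and each of these Gaussian variables has variance at most $CJ$. Borell's inequality gives $P(\sum O_j\ge MJ/3)\le e^{-cM^2J}$ for large $M$.

Fix $M$ so that both probabilities are below $2^{-4J}$. By the Borel–Cantelli lemma, the following holds almost surely for all large $J$. For every $r\in2^{-3J}\mathbb Z\cap[0,1]$ there is a $j\in(J,2J]$ with $E_j\le M$ and $O_j\le M$.

Let $t\in[0,1)$, and let $r$ be the first point of this grid with $r\ge t$. Since $G$ is Hölder continuous of every order below $d$, we have $|G_r-G_t|\le2^{-2Jd}$ for large $J$. For the $j$ just found, $L_{r,j}$ is then supported within distance $(M+1)2^{-jd}$ of $G_t$. Its integral is $2^{-j}$, so by the Cauchy–Schwarz inequality it is positive on a set of measure at least $2^{-jd}/M$. For large $J$ we also have $L_{r,j}\le L(\cdot)$. Thus $G_t$ is not a density point of $\{z:L(z)=0\}$, and Lebesgue's density theorem completes the proof. □

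### 4.1 Proof of Theorem 2.1

For every $z$ and $a\ge0$, summing backwards from $s=n$ shows that
$$\min\{A_n(z),a\}\le\sum_{s=1}^nK(x_s-z)\,1\Big\{\sum_{s<t\le n}K(x_t-z)\le a\Big\}\le\min\{A_n(z),a+\|K\|_\infty\}.$$
Define $\pi_j(a)=\int K(-y)P(A_j(y)\le a)\,dy$, which is nonincreasing in $j$. Integrate the inequalities over $z$, substitute $z=x_s+y$, and take expectations. Since $x_t$ has stationary increments,
$$a\int P(A_n(z)\ge a)\,dz\ \le\ \sum_{j=0}^{n-1}\pi_j(a)\ \le\ (a+\|K\|_\infty)\,\mathbb E\Big(\max_{t\le n}x_t-\min_{t\le n}x_t+2\Big). \tag{4.14}$$
In particular, $\pi_n(a)\le C(a+1)/N$.

Now let $a=a_n\to\infty$ with $a/N\to0$. By (4.1) and uniform integrability, the right side of (4.14) is asymptotic to $as_n\kappa/d$. By (4.1), Fatou's lemma and Lemma 4.8,
$$\liminf_n\frac1{s_n}\int P(A_n(z)\ge a)\,dz\ge\int P(L(z)>0)\,dz=\mathbb E\Big(\sup_{[0,1]}G-\inf_{[0,1]}G\Big)=\frac\kappa d.$$
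The same reasoning applies with $\lfloor cn\rfloor$ in place of $n$. Hence
$$\sum_{j<\lfloor cn\rfloor}\pi_j(a)\sim c^d\,as_n\kappa/d\qquad\text{for every } c>0.$$
By monotonicity, $\pi_n(a)$ is at least the average of $\pi_j(a)$ over $n\le j<\lfloor cn\rfloor$ when $c>1$. It is at most the average over $\lfloor cn\rfloor\le j<n$ when $c<1$. Letting $c\to1$ gives $\pi_n(a)\sim\kappa a/N$.

Apply (4.7) to $K(\cdot-y)/\|K\|_\infty$ for $|y|\le1$. This gives
$$\pi_n\big((1-\theta)a-C_\theta\ell\big)-O(n^{-2})\le P(A\le a)\le\pi_n\big((1+\theta)a+C_\theta\ell\big)+O(n^{-2}).$$
Both (2.1) and (2.2) follow.

For the last claim, let $y_i\downarrow0$ be continuity points of the law of $L$. Choose an increasing sequence $n_i$ such that, at $n=n_i$, we have $y_iN\ge\ell^2$ and $|P(A\le y_iN)-P(L\le y_i)|\le y_i^2$. Then (2.2) gives $P(L\le y_i)\sim\kappa y_i$. Monotonicity extends this to arbitrary $y\downarrow0$. □

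We record one consequence. By (2.1), $P(n^\epsilon\le A\le yN)\le Cy$ for all $y>0$. Therefore
$$(N/A)^\gamma1\{A\ge n^\epsilon\}\ \text{ is uniformly integrable for } 0<\gamma<1. \tag{4.15}$$

### 4.2 Proof of Theorem 2.2

All statements in this proof hold w.o.p., uniformly in $x\in\Omega$ and in the indicated bandwidths. Put $\nu_j=\int K_j$ and
$$M_j(x)=\sum_tK_j\Big(\frac{x_t-x}h\Big)\sigma(x_t)u_t,$$
$$B_j(x)=\sum_tK_j\Big(\frac{x_t-x}h\Big)\{m(x_t)-m(x)-m'(x)(x_t-x)\}.$$
Before truncation, the estimation error is
$$\frac{V_2(B_0+M_0)-V_1(B_1+M_1)}{V_0V_2-V_1^2}. \tag{4.16}$$
By Taylor's formula, $B_j=\tfrac12h^2m''V_{j+2}+o(h^2)V_0$ as $h\to0$.

Suppose that $h\le\bar h_n$ and $hA\ge n^\epsilon$. By Lemma 4.6,
$$V_j=hA[\nu_j+o(1)]\quad(j\le3),\qquad\frac{|M_0|+|M_1|}{hA}\le n^{\epsilon/5}(hA)^{-1/2}. \tag{4.17}$$
The error (4.16) thus tends to zero uniformly, so the truncation is inactive, and
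$$\widehat m_h-m=\frac\tau2h^2m''+\frac{M_0}{hA}+o(1)\Big\{h^2+\frac{|M_0|+|M_1|}{hA}\Big\}. \tag{4.18}$$

Suppose in addition that $h\le n^{-\epsilon}$. Lemma 4.7(a) gives $\int M_0^2W=hA[c_2+o(1)]$ and $\int M_1^2W\le ChA$. The cross term between the first two terms of (4.18) is $\tau h^2A^{-1}\sum u_tg(x_t)$, where
$$g(y)=\sigma(y)h^{-1}\int K[(y-x)/h]\,m''(x)W(x)\,dx$$
is bounded and supported in $I$. By Lemma 4.6, this term is
$$O(n^{\epsilon/4}h^2A^{-1/2})=O(n^{-\epsilon/4})\,h^2(hA)^{-1/2}=o\{h^4+(hA)^{-1}\}.$$
This proves (2.3).

For $hA<1$, (2.4) holds because $\widehat m_h$ is bounded. Let $hA\ge1$, so that $A\ge n^\epsilon$ and $h\ge n^{-2}$. Call $x$ regular if $|V_j(x)/(hA)-\nu_j|\le c$ for $j=0,1,2$. Here $c$ is small enough to ensure $V_0V_2-V_1^2\ge\tau(hA)^2/2$. At regular points, (4.16) gives
$$|\widehat m_h-m|\le C\{h^2+(|M_0|+|M_1|)/(hA)\}.$$
By Lemma 4.7(a), these points contribute at most $C\{h^4+(hA)^{-1}\}$. By Lemma 4.7(b), $\int(V_j-\nu_jhA)^2W\le ChA$. So the remaining points have $W$-measure at most $C/(hA)$, and the error there is at most $2\bar m$. □

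### 4.3 Proof of Theorem 2.3

The loss is bounded, so events of probability $O(n^{-2})$ can be ignored. Fix $0<\epsilon\le\min\{\delta_0/2,(1-d)/20\}$.

We first deal with large bandwidths. If $n^{-\epsilon}<h\le\bar h_n$ and $A\ge N^{1/2}$, the last bound in (4.17) is $o(h^2)$. By (4.18),
$$\mathrm{ISE}(h)=[1+o(1)]c_1h^4,\qquad(hA)^{-1}=o(h^4). \tag{4.19}$$
In this range both $P(A<N^{1/2})$ and $\log(Nh)/(Nh)$ are $o(h^4)$, so (2.5) holds.

*Part (i).* Let $h\in\mathcal H_n$ with $h\le n^{-\epsilon}$. Take $0<\epsilon'<\epsilon$ and put $a_0=n^{\epsilon'}/h$. Then $n^\epsilon\le a_0\le Nn^{-\epsilon}$. By (2.3) with $\epsilon'$ in place of $\epsilon$,
$$\mathbb E[\mathrm{ISE}(h);A>a_0]\sim c_1h^4+c_2h^{-1}\mathbb E[A^{-1};A>a_0].$$
Integration by parts gives
$$\mathbb E[A^{-1};A>a_0]=\int_{a_0}^\infty\frac{P(A\le a)}{a^2}\,da-\frac{P(A\le a_0)}{a_0}.$$
Since (2.2) holds along every admissible sequence, it holds uniformly on $[n^\epsilon,N/\ell]$. By (2.1), the integral over $a>N/\ell$ and the last term are together $O(N^{-1}\log\ell)$. Thus
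$$\mathbb E[A^{-1};A>a_0]=\frac\kappa N\{\log(Nh)-\epsilon'\ell+o(\ell)\}.$$

On $\{A\le a_0\}$ use (2.4), whose constant does not depend on $\epsilon'$. By (2.1), the event $\{A\le1/h\}$ contributes at most $C/(Nh)$ to $\mathbb E\min\{1,1/(hA)\}$. So does each dyadic range of $A$ between $1/h$ and $a_0$. Hence
$$\mathbb E[\mathrm{ISE}(h);A\le a_0]\le o(h^4)+C(1+\epsilon'\ell)/(Nh).$$
Since $\log(Nh)\ge\delta_0\ell$, letting $n\to\infty$ and then $\epsilon'\to0$ proves (2.5).

The right side of (2.5) is $O\{(\ell/N)^{4/5}\}$ exactly when $h\asymp(\ell/N)^{1/5}$. For such $h$ we have $\log(Nh)\sim\frac45\log N$, and minimizing gives (2.6).

*Part (ii).* Reduce $\epsilon$, if necessary, so that $n^\epsilon/N=o(N^{-4r/5})$. By (2.1), the event $\{A<n^\epsilon\}$ is then negligible.

On its complement, apply (4.17) and (4.18) with $\epsilon/2$ in place of $\epsilon$. For $h=h_0$ and $h=2h_0$, they give w.o.p.
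$$\widehat m_h-m=\tfrac\tau2h^2m''+o(h_0^2)\quad\text{uniformly on }\Omega.$$
Hence $\hat c_1=c_1+o(1)$. By Lemma 4.6, $\sum\sigma^2(x_t)u_t^2W(x_t)\sim A\int\sigma^2W$ and $\sum W(x_t)\le CA$. Hence also $\hat c_2=c_2+o(1)$. It follows that $\hat h=[1+o(1)]h_{opt}$. Theorem 2.2, with $\epsilon/6$ in place of $\epsilon$, now gives
$$\mathrm{ISE}(\hat h)=[1+o(1)]c_*A^{-4/5}.$$
Together with (4.1) and (4.15), this proves (2.7).

With probability tending to one, $A\ge N/\ell$. On this event, (2.3) and (4.19) give $\inf_{h\in\mathcal H_n}\mathrm{ISE}(h)\ge[1+o(1)]c_*A^{-4/5}$. The claim about $\tilde h$ follows from (4.1) and Fatou's lemma.

*Part (iii).* The same two expansions give $\mathbb E[\mathrm{ISE}(h)^r]\ge ch^{4r}$ on $\mathcal H_n$. This suffices when $h>n^{-\epsilon}$. Otherwise, the event $\{a_0<A\le2a_0\}$ has probability asymptotic to $\kappa a_0/N\ge\kappa/(Nh)$, and on it $\mathrm{ISE}(h)\ge cn^{-\epsilon'}$. So
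$$\mathbb E[\mathrm{ISE}(h)^r]\ge cn^{-r\epsilon'}\{h^{4r}+(Nh)^{-1}\}\ge cn^{-r\epsilon'}N^{-4r/(4r+1)},$$
and $\epsilon'$ is arbitrarily small. □

### 4.4 Proof of Theorem 2.4

Define $A$ using any kernel that satisfies A3, and take $\Omega=[0,1]$ and $W=1_\Omega$. Put $\chi(w)=\mathbb E(1+wL)^{-2}$. This function is continuous and decreases strictly from one to zero. By Theorem 2.1, $\chi(w)\le C/w$, so $T_\beta<\infty$.

Define $w=w(\lambda)$ by $\chi(w)=\lambda^{2\beta}$ for $0<|\lambda|<1$, and by $w=0$ for $|\lambda|\ge1$. Since $\int_0^w\chi=\mathbb E[w/(1+wL)]$, Fubini's theorem gives
$$\frac1\pi\int_0^1\mathbb E\frac w{1+wL}\,d\lambda=T_\beta,\qquad\frac1\pi\int_0^1\lambda^{2\beta}w\,d\lambda=(1-\gamma)T_\beta. \tag{4.20}$$
Subtracting the second identity from the first yields
$$\frac1\pi\int_0^1\mathbb E\frac{w^2L}{(1+wL)^2}\,d\lambda=\gamma T_\beta. \tag{4.21}$$
Let $h_n=[(1-\gamma)\sigma^2T_\beta/(QN)]^{1/(2\beta+1)}$. Then $r_n=\sigma^2T_\beta/(Nh_n)$ and $Qh_n^{2\beta}=(1-\gamma)r_n$. Fix a small $\theta>0$.

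*Step 1: the loss of a kernel estimator.* Call $\Gamma$ admissible if it is smooth, even and compactly supported, integrates to one, and has zero moments of orders $1,\dots,\beta-1$. Let $\tilde m$ be the ratio
$$\sum_t\Gamma[(x_t-x)/h]\,y_t\Big/\sum_t\Gamma[(x_t-x)/h],$$
truncated to $[-\bar m,\bar m]$ and set to zero when undefined. Put $b_h(x)=\int\Gamma(y)\{m(x+hy)-m(x)\}\,dy$. With a hat denoting the Fourier transform, Taylor's formula and Plancherel's identity give
$$\|b_h\|_2^2=\frac1{2\pi}\int\frac{|1-\widehat\Gamma(h\lambda)|^2}{\lambda^{2\beta}}\,\big|\widehat{m^{(\beta)}}(\lambda)\big|^2d\lambda\le Ch^{2\beta}. \tag{4.22}$$
We claim that, for each $m\in\mathcal M$, w.o.p.
$$\int_0^1(\tilde m-m)^2\le[1+o(1)]\Big\{\|b_h\|_2^2+\frac{\sigma^2\|\Gamma\|_2^2}{hA}\Big\} \tag{4.23}$$
for all $h\le n^{-\epsilon}$ with $hA\ge n^\epsilon$. The probability bound and the $o(1)$ term are uniform in $m$.

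The functions in $\mathcal M$ are uniformly Hölder continuous of order $1/2$ on $I$. So Lemma 4.6 gives
$$\sum_t\Gamma[(x_t-x)/h]\{m(x_t)-m(x)\}=hA\,b_h(x)+o\{(hA)^{1/2}\}.$$
It also shows that the denominator of $\tilde m$ is $hA[1+o(1)]$. Lemma 4.7(a) gives the integrated square of the noise term.

The cross term between bias and noise is $2\sigma A^{-1}\sum u_tg(x_t)$, where $g(y)=h^{-1}\int_0^1b_h(x)\Gamma[(y-x)/h]\,dx$. We have $\|g\|_1\le C\|b_h\|_2$ and $\|g\|_\infty\le Ch^{-1/2}\|b_h\|_2$. By Lemma 4.6, the cross term is at most $Cn^{\epsilon/8}h^{1/4}\|b_h\|_2(hA)^{-1/2}$, which is negligible. Truncation cannot increase the error, so (4.23) follows.

*Step 2: choice of kernels.* Let $\Phi$ be even, continuous and compactly supported, with $0\le\Phi\le1$ and $\Phi(0)=1$. Then there is an admissible $\Gamma$ with
$$|1-\widehat\Gamma(\lambda)|\le1-\Phi(\lambda)+\theta|\lambda|^\beta,\qquad\|\Gamma\|_2^2\le\frac{1+\theta}{2\pi}\int\Phi^2. \tag{4.24}$$
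To see this, take a smooth, even, compactly supported function that lies between $\Phi$ and one, equals one near zero, and is close to $\Phi$ in $L^2$. Its inverse Fourier transform is a Schwartz function with integral one and all higher moments zero. Cut this function off smoothly far from the origin. Then restore the moments of order below $\beta$ by adding a small combination of fixed even test functions. The total change has zero moments below order $\beta$, and is arbitrarily small in $L^2$ and in $L^1(|y|^\beta dy)$. This gives (4.24).

*Step 3: the upper bound.* Choose continuity points $0<l_0<\dots<l_k$ of the law of $L$ such that $l_{i+1}\le(1+\theta)l_i$ and $\mathbb E[L^{-\gamma};L\notin[l_0,l_k)]\le\theta$. Put $p_i=P(l_i\le L<l_{i+1})$. Let $\Gamma_i$ satisfy (4.24) for
$$\Phi_i(\lambda)=\frac{w(\lambda)l_{i+1}}{1+w(\lambda)l_{i+1}}.$$
When $l_i\le A/N<l_{i+1}$, use the kernel $\Gamma_i$ with bandwidth $h_n$. In all other cases, use an admissible kernel chosen independently of $\theta$, with bandwidth $(1+A)^{-1/(2\beta+1)}$.

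In these other cases, (4.22) and (4.23) bound the loss by $CA^{-\gamma}$ when $A\ge n^\epsilon$. For small $\epsilon$, (2.1) and (4.15) show that they contribute at most $[C\theta+o(1)]N^{-\gamma}$ to the risk.

For the bias in the main cases, note that $\sum_ip_i(1-\Phi_i)^2\le\chi(w(\lambda))\le\lambda^{2\beta}$. By (4.24) and Minkowski's inequality,
$$\sum_ip_i|1-\widehat\Gamma_i(\lambda)|^2\le(1+\theta)^2\lambda^{2\beta}.$$
For the variance, (4.21) and (4.24) give $\sum_ip_i\|\Gamma_i\|_2^2/l_i\le(1+\theta)^4\gamma T_\beta$. Also $P(l_i\le A/N<l_{i+1})\to p_i$. By (4.22) and (4.23), the main cases contribute at most
$$[(1+\theta)^4+o(1)]\{Qh_n^{2\beta}+\gamma r_n\}=[(1+\theta)^4+o(1)]\,r_n,$$
uniformly over $\mathcal M$. Letting $\theta\to0$ proves the upper bound.

*Step 4: the lower bound.* Let the errors be iid standard normal and independent of the regressor. We use a prior on $m$ that is independent of the regressor.

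Put $l=1-\theta$. Choose a smooth $b$ supported in $[0,1]$ with $\sum_{i\in\mathbb Z}b^2(x+il)=1$. Then $\int b^2F=\int_0^lF$ for every $l$-periodic $F$. Let $\varphi_j$, $j\ge1$, be the nonconstant orthonormal trigonometric functions of period $l$, with frequencies $\lambda_j=2\pi\lceil j/2\rceil/l$. The functions $\psi_j=b\varphi_j$ are uniformly bounded and orthonormal in $L^2[0,1]$.

Let $Z_j$ be iid with mean zero, unit variance and a smooth compactly supported density whose Fisher information is at most $1+\theta$. Put
$$w_j=(1-\theta)\min\{w(h_n\lambda_j),1/\theta\},\qquad\alpha_j=\sigma(w_j/N)^{1/2}Z_j,\qquad m=\sum_j\alpha_j\psi_j.$$
Only $O(1/h_n)$ of the $w_j$ are nonzero, so $\sup|m|=O(h_n^{\beta-1/2})\to0$.

By (4.20) and Riemann sums, the mean of $\sum\lambda_j^{2\beta}\alpha_j^2$ is at most $(1-\theta)Q+o(1)$. Each of its terms is $O(h_n)$. For $i<\beta$ we have $\sum\lambda_j^{2i}\alpha_j^2=O(h_n^2)$. Leibniz's rule then gives $\int(m^{(\beta)})^2=\sum\lambda_j^{2\beta}\alpha_j^2+o(1)$. By Hoeffding's inequality, the prior mass outside $\mathcal M$ is $O(e^{-c/h_n})$. Estimators may be assumed bounded by $\bar m$, so this mass is negligible, and it suffices to bound the Bayes risk.

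By Bessel's inequality, the loss is at least $\sum(\tilde\alpha_j-\alpha_j)^2$, where $\tilde\alpha_j=\int\tilde m\psi_j$. Condition on the regressor and on the other coefficients. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\alpha_j$ below by the reciprocal of the sum of the sample and prior informations. For $w_j>0$, this lower bound is at least
$$\Big\{\sigma^{-2}\sum_t\psi_j^2(x_t)+\frac{(1+\theta)N}{\sigma^2w_j}\Big\}^{-1}.$$
By (4.7), w.o.p. $\sum_t\psi_j^2(x_t)\le(1+\theta)A+C_\theta\ell$ for all these $j$. The $w_j$ are bounded, so (4.1) shows that the Bayes risk is at least
$$\frac{[1+o(1)]\,\sigma^2}{(1+\theta)N}\sum_j\mathbb E\frac{w_j}{1+w_jL}.$$
This is a Riemann sum in $h_n\lambda_j$, with $l/(\pi h_n)$ terms per unit length. Divide by $r_n$, let $n\to\infty$, and then let $\theta\to0$. By monotone convergence and (4.20), the limit is one. □
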